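\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eff}{\underline{E}}
\allowdisplaybreaks

\title{An efficiency ordering of separable auctions\\ under independent private values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-object auctions in which the highest bidder wins, ties are broken uniformly, and the price is separable: an increasing function of the winning bid plus a nondecreasing function of the losing bids. Every lottery over $k$-price auctions with positive weight on the first price is of this form. Under complete information, the worst-case efficiency of pure equilibria is an explicit ratio $\kappa$ of prices. We show that with risk-neutral agents and arbitrary independent private values, every Bayes--Nash equilibrium has efficiency at least $\min\{\kappa,1-1/e^2\}$. No larger constant works for all numbers of agents. Hence, whenever $\kappa\le 1-1/e^2$, private information and mixed strategies leave the worst case exactly unchanged. For $k$-price auctions perturbed by a small uniform lottery, this yields the ordering of Goel and Zeidel under private values, except that the second-price auction moves from last place to first.
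\end{abstract}

\section{Introduction}

We study how the price rule of a sealed-bid auction determines its worst-case efficiency when risk-neutral agents have independent private values. The highest bidder wins, ties are broken uniformly, and the price is \emph{separable}. This means that it is the sum of an unbounded, strictly increasing function of the winning bid and a nondecreasing function of the losing bids, both continuous and zero at zero. Efficiency is expected welfare divided by the expected highest valuation. We allow asymmetric distributions, mixed strategies and overbidding.

There are two sources of inefficiency. The first is \emph{deterrence}: an agent with a high valuation stays out because its entry would push up the price. It is measured by the smallest ratio $\kappa$ between the prices before and after one more agent joins a tie at the top, which is also the worst-case efficiency of pure equilibria under complete information. The second is \emph{shading}: asymmetric agents lower their bids by different amounts. Our main result is that the worst-case losses from these sources do not accumulate. Every Bayes--Nash equilibrium of every separable auction has efficiency at least
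\[
\min\{\kappa,\,1-1/e^2\}.
\]
The worst case is therefore exactly $\kappa$ whenever $\kappa\le1-1/e^2\approx0.865$, and the first-price auction shows that this threshold cannot be raised uniformly in the number of agents. For example, with $n\ge3$ agents, charging the average of all bids has worst-case efficiency exactly $2/3$. If each $k$-price auction is mixed with a small uniform lottery over all $n$ formats, the order from worst to best is $k=3,4,\dots,n,1,2$. For $\kappa>1-1/e^2$ we place the worst case in $[1-1/e^2,\kappa]$, but do not determine it.

Our starting point is \citet{GZ}, who identify deterrence in pure equilibria of $k$-price auctions under complete information and obtain the order $k=2,3,\dots,n,1$ at each valuation profile.\footnote{See also \citet{Tauman} and \citet{MS} for complete information, and \citet{KL}, \citet{MT} and \citet{MeT} for incomplete information.} For the first-price auction, \citet{JL} prove that worst-case efficiency over all $n$ is $1-1/e^2$, improving on \citet{ST} and \citet{HTW}. A recent note \citep{Short} gives a short proof of their lower bound using a potential function. We also account for shading by a potential, built from the extremal instance of Jin and Lu. The new difficulty is that when lower bids affect the price, agents face different prices at the same bid and may pool above the lowest winning bid. The general tool for passing from complete to incomplete information is smoothness \citep{Rough,ST}. For rules that charge at least a fraction $w_1$ of the winning bid, and no more than that bid, \citet{BBS} use it to obtain the guarantee $w_1(1-e^{-1/w_1})$. For the average of all bids this is about $1/n$, against the exact value $2/3$ found here.

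\section{Model}

One object is for sale to $n\ge3$ risk-neutral agents. Agent $i$ privately observes its valuation $v_i\ge0$. Valuations are independent and have finite means, and their distributions are otherwise arbitrary. Agents simultaneously choose bids $b_i\in\R_+$, and $b_{(k)}$ denotes the $k$th highest. A highest bidder, selected uniformly, receives the object and pays
\[
p(b_1,\dots,b_n)=g(b_{(1)})+h(b_{(2)},\dots,b_{(n)}).
\]
Losers pay nothing. We call the auction \emph{separable} if $g$ is an increasing bijection of $\R_+$, and $h$ is continuous and nondecreasing with $h(0,\dots,0)=0$. Its \emph{deterrence ratio} is
\[
\kappa=\inf\left\{\frac{p(b,b,y,0)}{p(b,b,y,b)}:\ b>0,\ y\in[0,b]^{n-3}\right\}.
\]
Thus, when two agents bid $b$ and nobody bids more, changing one other bid within $[0,b]$ leaves at least a fraction $\kappa$ of the price.

The leading example is a \emph{lottery}, drawn after bidding, that uses the $k$th price with probability $w_k$, where $w_1>0$. Let $W_r=w_1+\dots+w_r$ and $W_0=0$. The expected price is $\sum_kw_kb_{(k)}=\int_0^\infty W_{\#\{i:b_i>x\}}\,dx$, and so
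\begin{equation}\label{eq:lottery}
\kappa=\min_{2\le r<n}W_r/W_{r+1}.
\end{equation}

A pair $(v,b)$ is \emph{optimal} for $i$ if bid $b$ maximizes the expected utility of valuation $v$ against the other agents' bids. An \emph{equilibrium} consists of joint distributions of the pairs $(v_i,b_i)$, independent across agents, under which each pair is almost surely optimal. Let $V$ be the winner's valuation and $M=\max_iv_i$. The \emph{worst-case efficiency} $\Eff$ is the infimum of $\E[V]/\E[M]$ over all distributions with $\E[M]>0$ and all their equilibria. (We do not claim that every distribution admits an equilibrium.) Let $\Eff^{\,0}$ be the same infimum over deterministic valuations and pure equilibria, so that $\Eff\le\Eff^{\,0}$.

\section{Results}

We begin with the complete information benchmark, which follows the logic of \citet{GZ}.

\begin{proposition}\label{prop:pure}
In every separable auction, $\Eff^{\,0}=\kappa$.
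\end{proposition}

\begin{proof}
In a pure equilibrium at least two agents make the highest bid $b$, since a sole highest bidder gains by bidding less. Each of them has valuation equal to the price $P$: with a larger valuation it would bid slightly more, and with a smaller one it would bid zero. Any other agent can win at a price at most $P/\kappa$ plus an arbitrarily small amount. Hence $V=P\ge\kappa M$.

Conversely, take the bids $(b,b,y,0)$. Give valuation $p(b,b,y,0)$ to those who bid $b$, valuation $p(b,b,y,b)$ to the last agent, and valuation zero to the rest. All utilities are zero, and nobody can win at a price below its valuation. The efficiency of this equilibrium is the ratio in the definition of $\kappa$.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm}
In every separable auction with independent private values,
\[
\min\{\kappa,\,1-1/e^2\}\le\Eff\le\kappa.
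\]
In particular, $\Eff=\Eff^{\,0}=\kappa$ whenever $\kappa\le1-1/e^2$.
\end{theorem}

The upper bound follows from Proposition \ref{prop:pure}. For the lower bound we fix an equilibrium, relabel bids so that $g(b)=b$, and split the welfare loss according to the highest bid $B$. In the five lemmas below, $\kappa$ may be any positive number not exceeding the deterrence ratio, and $\gamma=1-\kappa$.

\paragraph{Positions.} The intervals
\[
I(b)=\Big[\,b+\sum_k\Pr(b_k<b),\ b+\sum_k\Pr(b_k\le b)\Big]
\]
partition $\R_+$. An agent who bids $b$ draws a \emph{position} uniformly from $I(b)$, and the highest position, denoted $Y$, wins. This reproduces uniform tie-breaking. Let $\beta(z)$ be the bid at position $z$, and let $F_k$ be the distribution function of $k$'s position. These functions are nondecreasing and sum to $z$, so they are Lipschitz. They are affine on each $I(b)$. Write $G=\prod_kF_k$, and write $G_j$ and $G_{jk}$ for this product with the indicated agents omitted. A bid $b$ is an \emph{atom} if $I(b)$ is not a point. A position is \emph{accessible} if it is not interior to any $I(b)$.

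\paragraph{Prices.} Let $T_{jk}$ be the price when $j$ and $k$ both bid $b$ and the others keep their bids, which are at most $b$. Put $T_j=\max_{k\ne j}T_{jk}$ and $T=\min_{j\ne k}T_{jk}$. The definition of $\kappa$ gives
\begin{equation}\label{eq:prices}
\kappa T_j\le T_{jk}\le T_j,\qquad T\le T_{jk}\le T/\kappa^2,\qquad \min_{k\ne j}T_{jk}\le T/\kappa.
\end{equation}
Let $t_{jk}(z)$, $t_j(z)$ and $t(z)$ be their expectations at $b=\beta(z)$, given that the agents whose bids enter have positions at most $z$. Where defined, these functions are continuous and nondecreasing, and so is $t-\beta$. All of them are at most $L=t/\kappa^2$.

If $j$ wins at position $z$ and its top rival is $k$ at position $y$, its expected payment is $t_{jk}(y)+\beta(z)-\beta(y)$. The utility of position $z$ is therefore
\begin{equation}\label{eq:U}
U_j(v,z)=\int_0^z\Big[\sum_{k\ne j}(v-t_{jk})G_{jk}F_k'-G_j\beta'\Big]dy.
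\end{equation}
A bid $b$ yields the average of $U_j$ over $I(b)$. No accessible position yields more than an optimal bid: a positive one is approached by nearby bids, and $U_j(v,0)=0$ is at most the utility of bidding zero.

\begin{lemma}\label{lem:basic}
Let $(v,b)$ be optimal for $j$, with $I(b)=[z,z']$.
\begin{enumerate}
\item[(a)] If $(v',b')$ is optimal for $j$, $b'>b$, and $b'$ wins with positive probability, then $v'\ge v$.
\item[(b)] If $G_j(z)>0$, then $v\ge\kappa t_j(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bid $b'$ must win strictly more often than $b$, since otherwise it only costs more. Adding the two optimality conditions gives $v'\ge v$.

(b) Take an accessible $y<z$ with $G_j(y)>0$. Moving from $y$ to the bid $b$ strictly raises the cost of existing wins. By \eqref{eq:prices} and \eqref{eq:U}, additional wins cost at least $\kappa t_j(y)$ on average. Hence $v>\kappa t_j(y)$. Let $y\uparrow z$.
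\end{proof}

We next compare an agent who bids $b$ with one who stops below $b$. Fix $b$, with $I(b)=[z,z']$, and an agent $i$ with $F_i(z)>0$. Let $\hat b_i$ be the supremum of the bids below $b$ that are optimal for some valuation of $i$. The \emph{starting point} of $i$ is the bid $\hat b_i$ if this supremum is attained, and the left endpoint of $I(\hat b_i)$ otherwise. By \eqref{eq:U}, the gain of valuation $m$ from moving from the starting point to $z$ has the form
\[
D_i(m)=\mu m-C-J.
\]
Here $\mu\ge0$ is the added probability of winning, $C\ge0$ collects the terms in $t_{ik}$, and $J\ge0$ collects those in $\beta'$. If $m$ has an optimal bid $b'<b$, then
\begin{equation}\label{eq:up}
D_i(m)+U_i(m,y)-U_i(m,z)\le0\quad\text{for all accessible }y\ge z.
\end{equation}
Indeed, let $b''\in[b',b)$ be optimal for some $m''$. If $b''=b'$ or $b''$ never wins, then $b''$ is optimal for $m$. Otherwise $m''\ge m$ by Lemma \ref{lem:basic}. In both cases $m$ weakly prefers $b''$ to every higher bid. Take $b''=\hat b_i$, or let $b''\uparrow\hat b_i$.

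Let $\tilde U_i$ be \eqref{eq:U} with every $t_{ik}$ multiplied by $\kappa$. The corresponding gain is $\tilde D_i(m)=\mu m-\kappa C-J$.

\begin{lemma}\label{lem:compare}
Let $(v,b)$ be optimal for $j$, with utility $U^*$, and put $\Delta=U^*-U_j(v,z)\ge0$. If $F_i(z)>0$, then
\[
F_i(z)\tilde D_i(v)+F_j(z)\Delta\ge0.
\]
\end{lemma}

\begin{proof}
If $G_i(z)=0$, then $\tilde D_i=0$. If $i=j$, optimality gives $\tilde D_i(v)\ge D_i(v)\ge-\Delta$. So assume $i\ne j$ and $G(z)>0$. Let $y$ be the starting point of $i$ if it is a position, and the right endpoint of $I(\hat b_i)$ if it is a bid. On $[y,z]$ the function $F_i$ is constant. By \eqref{eq:prices} and Lemma \ref{lem:basic}(b), at valuation $v$ we have there
\[
F_i\tilde U_i'-F_jU_j'=\sum_{k\ne i,j}(t_{jk}-\kappa t_{ik})G_kF_k'+(v-\kappa t_{ij})G_jF_j'\ge0.
\]
Also $\int_y^zU_j\,dF_j\le(F_j(z)-F_j(y))U^*$, since the integral averages utilities of bids. Integrating by parts,
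\[
F_i(z)[\tilde U_i(v,z)-\tilde U_i(v,y)]+F_j(z)\Delta\ge F_j(y)[U^*-U_j(v,y)]\ge0.
\]
This proves the lemma unless the starting point is a bid and $G(y)>0$.

In that case, condition on all positions being at most $y$. Let $A_i$ and $A_j$ be the conditional gains from moving from the bid $\hat b_i$ to position $y$, measured by $\tilde U_i(v,\cdot)$ and $U_j(v,\cdot)$ respectively. The missing part of $F_i(z)\tilde D_i(v)$ is $G(y)A_i$, while $F_j(y)[U^*-U_j(v,y)]\ge G(y)\max\{0,-A_j\}$. It suffices to show $A_i\ge\min\{0,A_j\}$.

Let $K$ be the number of agents other than $i,j$ who bid $\hat b_i$, and let $Z=T_{ij}$ at that bid. Both are nondecreasing functions of independent bids, and such functions are nonnegatively correlated \citep{Harris}. Moreover $v\ge\kappa\E Z$ by Lemma \ref{lem:basic}(b). Put $R=\E[(v-\kappa Z)K/(K+1)]$, and let $\lambda_k$ be the probability that $k$ bids $\hat b_i$. The move turns lost ties into wins. The price in such a tie lies in $[\kappa Z,Z]$, and equals $Z$ if both $i$ and $j$ are tied. Thus
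\begin{align*}
A_i&\ge R+\lambda_j\E\frac{v-\kappa Z}{(K+1)(K+2)}\ge R,\\
A_j&\le(1-\lambda_i)R+\lambda_i(v-\E Z)\,\E\frac{K+1}{K+2}.
\end{align*}
Now $K/(K+1)$ is the probability of being outranked by a third agent. Condition on the identity and position of the highest third agent. Then $\kappa Z$ is at most the value of $Z$ with that agent's bid set to zero, whose conditional mean is at most $\E Z$. Hence $R\ge(v-\E Z)\E[K/(K+1)]$. If $R\ge0$, we are done. If $R<0$, then $v<\E Z$, and so $A_j\le R\le A_i$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $(v,b)$ be optimal for $j$, where $G(z')>0$ and no rival of $j$ bids $b$ with positive probability. Let valuation $m$ of an agent $i\ne j$ have an optimal bid below $b$. If $b$ is an atom or $\hat b_i<b$, then
\[
m-v\le\gamma\min\{m,L(z')\}.
\]
\end{lemma}

\begin{proof}
Here $\Delta=0$. Put $\mu'=G_i(z')-G_i(z)$, $\bar\mu=\mu+\mu'$ and $\bar C=C+\mu't_{ij}(z)\le\bar\mu L(z')$. By \eqref{eq:up} and Lemmas \ref{lem:basic}(b) and \ref{lem:compare},
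\[
\bar\mu m\le\bar C+J\qquad\text{and}\qquad\bar\mu v\ge\kappa\bar C+J.
\]
If $b$ is an atom, then $\mu'>0$. Otherwise $\hat b_i<b$ gives $J>0$. In both cases $\bar\mu>0$, so $v\ge\kappa m$ and $m-v\le\gamma L(z')$.
\end{proof}

When several agents pool at one bid, we compare valuations on average.

\begin{lemma}\label{lem:pool}
Suppose that at least two agents bid $b$ with positive probability and $G(z')>0$. Then $\E[V\mid B=b]\ge\kappa\E[M\mid B=b]$, and $M\le L(z')/\kappa$ almost surely on $\{B=b\}$.
\end{lemma}

\begin{proof}
Condition throughout on $B\le b$, and rescale each agent's gains accordingly. Let $\lambda_j=\Pr(b_j=b)$ and $Q=\Pr(B=b)$. On $\{B=b\}$, let $T^*=T_j$ for any $j$ who bids $b$, and let $\theta=\E[T^*\mid B=b]$. Let $P^*$ be the price if there is a tie and $\kappa T^*$ otherwise, so that $P^*\ge\kappa T^*$.

Suppose $j$ bids $b$. It is tied with probability $y_j>0$ and wins with probability $x_j$. Given a tie, it wins with probability $x_j'\le\min\{x_j,1/2\}$. Let $c_j$, $\pi_j$ and $\ell_j$ be the expected price given, respectively, a tie, a tie that it wins, and a tie that it loses. Let $\theta_j$ be the mean of $T^*$ given that it wins. Then $\sum_j\lambda_jx_j=Q$ and $\sum_j\lambda_jx_j\theta_j=Q\theta$. Each of $c_j,\pi_j,\ell_j$ is an average of values $t_{jk}(y)$ with $y\in[z,z']$. We record four facts.
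\begin{enumerate}
\item[(i)] $\pi_j\ge\E[P^*\mid j\text{ wins at }b]\ge\kappa\theta_j$. Indeed, if $j$ can be alone at $b$, the mean of $P^*$ on that event is $\kappa t_j(z)\le\pi_j$.
\item[(ii)] $c_j\le\int t_jG_j'/\int G_j'\le\int t_jG_j/\int G_j=\theta_j$, with integrals over $I(b)$. This holds because $t_j$ is nondecreasing and $G_j'/G_j$ is nonincreasing there.
\item[(iii)] $c_j\le\theta$. The mean of $T^*$ is $t_j(z')\ge c_j$ given $b_j=b$, and it is at least $c_j$ given $b_j<b=B$, by \eqref{eq:prices}.
\item[(iv)] $\ell_j\le t_j(z')\le c_j/\kappa$, since conditioning on a tie weakly raises the mean of $T_j$.
\end{enumerate}
If $(v,b)$ is optimal for $j$, comparison with positions $z$ and $z'$ gives
\begin{equation}\label{eq:tie}
\pi_j\le v\le\ell_j,\qquad x_j(v-\pi_j)\ge x_j'(v-\pi_j)\ge v-c_j.
\end{equation}

Let $m$ be the larger of $\theta$ and the supremum of the valuations that have an optimal bid below $b$, among agents with $\lambda_i<1$. It is finite by \eqref{eq:up}. Put $f_j(v)=v-(v-m)^+/x_j$. On $\{B=b\}$ we have $M\le m+\sum_{j:b_j=b}(v_j-m)^+$, so the first assertion follows from
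\begin{equation}\label{eq:goal}
\sum_j\lambda_jx_j\E[f_j(v_j)\mid b_j=b]\ge\kappa mQ.
\end{equation}
So does the second, because $f_j(v_j)\le v_j\le\ell_j\le L(z')$ when $b_j=b$. By \eqref{eq:tie} and (i)--(iii), a valuation $v$ that bids $b$ has $f_j(v)\ge\pi_j$, and
\begin{equation}\label{eq:above}
f_j(v)\ge\pi_j+m-c_j\ge\kappa m+(\pi_j-\kappa\theta)^+\quad\text{if }v>m.
\end{equation}
If $m=\theta$, then (i) gives \eqref{eq:goal}. Otherwise, let $i$ be an agent for whom the supremum equals $m$. Put $r=(1-\lambda_i)y_i>0$, so that $Q=\lambda_i+r$. There are two cases.
\begin{enumerate}
\item $\lambda_i\le r$: The affine function $\Phi(v)=(1-\lambda_i)D_i(v)+rv$ has slope $r/\nu$ for some $\nu\in(0,1]$. By \eqref{eq:up}, $\Phi(m)\le rc_i\le r\theta$. If $(v,b)$ is optimal for $j$, Lemma \ref{lem:compare} gives
\[
\kappa(1-\lambda_i)D_i(v/\kappa)\ge(1-\lambda_i)\tilde D_i(v)\ge-(1-\lambda_j)y_jx_j'(v-\pi_j)\ge-r(v-\pi_j),
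\]
as $(1-\lambda_j)y_jx_j'\le Q/2\le r$. So $\kappa\Phi(v/\kappa)\ge r\pi_j$, and therefore $v\ge\kappa m+\nu(\pi_j-\kappa\theta)$. By \eqref{eq:above}, the same lower bound holds for $f_j(v)$. Averaging and using (i) gives \eqref{eq:goal}.

\item $\lambda_i>r$: Valuations of $i$ that bid $b$ lie in $[m,\ell_i]$, by Lemma \ref{lem:basic}(a) and \eqref{eq:tie}. The term $j=i$ in \eqref{eq:goal} is thus at least $\lambda_im-\lambda_i(1-x_i)\ell_i$. By (i), the other terms sum to at least
\[
\E[P^*;\ B=b,\ i\text{ loses}]\ge\lambda_i(1-x_i)\ell_i+\kappa rc_i.
\]
By (iv), $c_i\ge\kappa m$. The total is at least $(\lambda_i+\kappa^2r)m\ge\kappa(\lambda_i+r)m$.\qedhere
\end{enumerate}
\end{proof}

It remains to treat bids that are not atoms, where shading and deterrence act together. Suppose $\gamma\ge e^{-2}$. The function
\[
\chi(\rho)=(1-\rho)^{-2}\exp\Big(-\frac{2\rho}{1-\rho}\Big)
\]
decreases from $1$ to $4e^{-2}$ on $[0,1/2]$, with $\chi'/\chi=-2\rho/(1-\rho)^2$. For $t,m\ge0$, write $S=m-t$ and define a potential $\psi$ as follows. If $S\le4\gamma m$, set $\rho=1/2$ and $\psi(t,m)=\gamma m$. Otherwise, let $\rho\in[0,1/2)$ solve $S=\gamma e^2m\chi(\rho)$, which is possible because $\gamma e^2\ge1$, and set $\psi(t,m)=\rho^2S$. Differentiation gives $\psi_t=1-2\rho$. Thus $\psi$ is nonnegative, homogeneous of degree one, and concave and nondecreasing in $t$. It follows that $\psi$ is nondecreasing in $m$ and at most $\gamma m$. Since $\kappa^3\ge1-4\gamma$, with $L=t/\kappa^2$ we have
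\begin{equation}\label{eq:flat}
\psi(t,m)=\gamma m\ \text{ for }m\le L/\kappa,\qquad\psi(t,m)\ge\gamma\min\{m,L\}\ \text{ for all }m.
\end{equation}

\begin{lemma}\label{lem:local}
Suppose $\gamma\ge e^{-2}$. For almost every $z$ such that $G(z)>0$ and $b=\beta(z)$ is not an atom, with all functions evaluated at $z$,
\[
\sum_jG_jF_j'\,\E[M-V-\psi(t,M)\mid j\text{ wins at }z]\le G\beta'\,\E[\psi_t(t,M)\mid Y\le z].
\]
\end{lemma}

\begin{proof}
We may assume that $b>0$, that \eqref{eq:U} can be differentiated at $z$, and that $H=\sum_jF_j'/F_j>0$. Put $q_j=F_j'/(HF_j)$ and $u=\beta'/H$. Accessible positions approach $z$ from both sides. So for almost every $z$, the valuation $v_j$ with which an agent with $q_j>0$ bids $b$ satisfies $\sum_{k\ne j}q_k(v_j-t_{jk})=u$.

Draw a profile of valuations and bids conditional on $Y\le z$. All probabilities below refer to this draw. Let $m$ be its highest valuation and $l$ an agent who has it. Replacing $j$'s pair by $(v_j,b)$ produces the profile given that $j$ wins at $z$. By Lemma \ref{lem:basic}(a), $v_j$ is at least the valuation it replaces, so $M=\max\{m,v_j\}$. Call $l$ \emph{remote} if $\hat b_l<b$. In that case Lemma \ref{lem:single} applies. Otherwise, \eqref{eq:up} gives $\sum_{k\ne l}q_k(m-t_{lk})\le u$.

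If some $q_j=1$, then $u=0$, and an agent $l\ne j$ who is not remote has $m\le t_{jl}\le\min\{L,v_j/\kappa\}$. Hence $M-V\le\gamma\min\{M,L\}$ in every draw, and \eqref{eq:flat} finishes the proof. So assume all $q_j<1$, and put $\bar t_j=\sum_{k\ne j}q_kt_{jk}/(1-q_j)$. Then
\begin{equation}\label{eq:foc}
v_j=\bar t_j+\frac{u}{1-q_j}.
\end{equation}
Omitting the argument $t$ of $\psi$, we must show $\E\sigma\ge0$, where
\[
\sigma=\sum_jq_j\psi(\max\{m,v_j\})+u\psi_t(m)-\Lambda,\qquad\Lambda=\sum_{j\ne l}q_j(m-v_j)^+.
\]
We will see that $\sigma$ can be negative for at most one choice of $l$, and that this deficit is repaid in the draws where that agent's valuation is low.

Choose the unit of money so that $\gamma L=1$. Then $L=t+2-\gamma$, $\gamma m=\kappa^2+\gamma S$, and $|t_{jk}-t_{jl}|\le1$. Call a valuation \emph{low} if it is at most $t+5$, and \emph{high} otherwise. Since $\gamma>2/15$,
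\begin{equation}\label{eq:numbers}
\gamma(t+5)\ge\tfrac{17}{12},\qquad\psi(m)=\gamma m\ge S/4\ \text{ whenever }S\le6.
\end{equation}

\medskip\noindent\emph{Step 1: Bounds on $\Lambda$.} If $l$ is remote, then $\Lambda\le\min\{\gamma m,1\}$. Otherwise put
\[
x=1-q_l,\qquad s=m-\bar t_l,\qquad\eta=\bar t_l-t\in[0,2],\qquad d=\min\{\eta,1\},
\]
so that $S=s+\eta$ and $xs\le u$.

By \eqref{eq:prices}, the number $t_{jl}$ and the $q$-weighted averages of $t_{jk}$ and of $t_{lk}$ over $k\ne j,l$ are pairwise within a factor $\kappa$. Hence $\bar t_j\ge\kappa\bar t_l$. Suppose $m\le L$. If $s\le0$, then $v_j\ge\kappa m$ and $\Lambda\le\gamma m$. If $s>0$, then $s\le m-t\le2\gamma m$, and again
\[
\Lambda\le x[\gamma m+(\kappa-x)s]\le\gamma m\,[x+2x(\kappa-x)^+]\le\gamma m,
\]
because $(1+2\kappa)^2\le8$.

Now suppose $m\ge L$. For $j\ne l$,
\begin{equation}\label{eq:dj}
d_j:=(t_{lj}-\bar t_j)^+\le\sum_{k\ne j,l}\frac{q_k(t_{lj}-t_{jk})^+}{1-q_j}\le x\min\{t_{lj}-t,1\}.
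\end{equation}
By \eqref{eq:foc},
\begin{equation}\label{eq:Bj}
m-v_j\le B_j-\frac{uq_j}{1-q_j},\quad\text{where }B_j=m-t_{lj}+x\min\{t_{lj}-t,1\}-xs.
\end{equation}
Since $t_{lj}-\bar t_l\le\min\{t_{lj}-t,1\}$, we have $B_j\ge(1-x)(m-t_{lj})\ge0$. Using concavity and then $s\le S-d$,
\begin{equation}\label{eq:loss}
\Lambda\le\sum_{j\ne l}q_jB_j\le x(1-x)s+x^2d\le x(1-x)S+x(2x-1)^+.
\end{equation}

\medskip\noindent\emph{Step 2: Low values of $m$.} For $m\le L$ we have shown $\Lambda\le\gamma m$. For $m\in[L,t+5]$, the last bound in \eqref{eq:loss} is affine in $m$. It is at most $1=\gamma L$ at $m=L$, and at most $4/3\le\gamma(t+5)-1/12$ at $m=t+5$. The constant bound $1$ for a remote agent has the same properties. Thus $\sigma\ge\gamma m-\Lambda\ge0$ for every low $m$.

\medskip\noindent\emph{Step 3: High values of $m$.} Here $\psi(m)\ge17/12$ and $\rho^2S\ge5/4$. If $l$ is remote, then $\sigma\ge5/12$. Otherwise, let
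\[
\Psi:=\psi(m)+u\psi_t(m)\ge\rho^2S+(1-2\rho)xs.
\]
For every $d'\in[0,\eta]$, completing the square gives
\begin{equation}\label{eq:square}
\begin{aligned}
x(1-x)s+x^2d'-\Psi&\le x^2\Big(d'-\eta+\frac{\eta^2}{S}\Big)-\frac{(\rho S-xs)^2}{S}\\
&\le\frac{(xd')^2-(\rho S-xs)^2}{S},
\end{aligned}
\end{equation}
since $\eta-\eta^2/S$ is increasing on $[0,2]$.

Suppose $x\ge3/4$, and write $y=x-1/2\ge1/4$. Then
\begin{equation}\label{eq:largex}
\Psi\ge S/4,\qquad\sum_{j\ne l}q_jB_j\le S/4+y-(S-2)y^2.
\end{equation}
The first inequality follows from \eqref{eq:numbers} if $S\le6$, and from $xs\ge\frac34(S-2)\ge S/2$ if $S\ge6$. The second is \eqref{eq:loss}. Further, $y-(S-2)y^2\le(6-S)/16$. This is nonpositive for $S\ge6$. For $S\in[5,6]$ it is at most $\gamma m-S/4$, by \eqref{eq:numbers} at the two endpoints. So $x\ge3/4$ implies $\sigma\ge0$.

If $s\le4$, then \eqref{eq:loss} gives $\Lambda\le4/3$, and again $\sigma\ge0$. Finally, if $\sigma<0$, then \eqref{eq:square} gives $\rho S<x(s+d)\le x\min\{S,s+1\}$, whence $x^2(s+1)>\rho^2S\ge5/4$. In summary, $\sigma<0$ requires that $m$ is high, $l$ is not remote, and
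\begin{equation}\label{eq:bad}
x<3/4,\qquad s>4,\qquad(1-x)s>1,\qquad x^2s>1.
\end{equation}

\medskip\noindent\emph{Step 4: Surplus in other draws.} If $\sigma$ is never negative, we are done. Otherwise, fix an agent $i$ such that $\sigma<0$ in some draw with $l=i$. By \eqref{eq:bad}, $q_i>1/4$ and $uq_i/(1-q_i)>1$. Also, $v_i$ is high. We claim that $\sigma\ge3/40$ whenever $m$ is low or $l\ne i$.
\begin{enumerate}
\item $m$ is low: Then $\sigma\ge\gamma m-\Lambda+\frac14\gamma(t+5-m)$. By Step 2, this is at least $\min\{5/48,1/12\}$.
\item $m$ is high and $l\ne i$: We may assume that $l$ is not remote. By \eqref{eq:Bj}, $m-v_i\le B_i-1$, and $B_i\ge3(1-x)$. So $\Lambda$ falls short of $\sum_{j\ne l}q_jB_j$ by at least $\frac14\min\{3(1-x),1\}$. If $x\le3/4$, then \eqref{eq:square} gives $\sigma\ge\frac3{16}-\frac9{80}=\frac3{40}$. If $x\ge3/4$, then \eqref{eq:largex} gives $\sigma\ge3y^2-y+\frac34(\frac12-y)\ge\frac{23}{192}$.
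\end{enumerate}

\medskip\noindent\emph{Step 5: The size of the deficit.} Let $\omega$ be the probability that $i$'s drawn valuation is low, and let $a=\max_{k\ne i}q_k$. We first sharpen \eqref{eq:dj} for $l=i$.

Suppose $i$ draws a pair $(v',b')$ with $v'$ high, so that $v'\ge17L/12$. By \eqref{eq:prices}, winning with the bid $b$ costs at most $t/\kappa=\kappa L$ on average. Optimality of $b'$ gives
\[
\prod_{k\ne i}\big(1-\Pr(b_k>b')\big)\ge1-\frac{\kappa L}{v'}\ge1-\frac{12\kappa}{17}.
\]
Therefore $\sum_{k\ne i}\Pr(b_k>b')\le-\log(1-12\kappa/17)\le8\kappa/7$. The last inequality holds at $\kappa=0$ and $\kappa=7/8$, and hence between them by convexity.

Now consider $T_{ij}-T_{jk}$ for distinct $i,j,k$. It is at most $\gamma T_{ij}$, which is independent of $i$'s pair and has mean at most $1$. It is also at most $(\gamma/\kappa)T^0\mathbf 1\{b_k>b_i\}$, where $T^0$ is $T_{ij}$ with $k$'s bid set to zero. The variable $T^0$ is independent of the pairs of $i$ and $k$, and has mean at most $L$. Use the first bound when $i$'s valuation is low and the second when it is high. This gives $(1-q_j)d_j\le x\omega+8a/7$. Since $d_j\le x<3/4$,
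\[
d_j\le\tfrac34\omega+2a.
\]

Take any draw with $l=i$ and $\sigma<0$. By \eqref{eq:bad}, $u\ge xs>1/x$, so \eqref{eq:foc} gives
\[
m-v_j\le m-t_{ij}+d_j-xs-q_j/x.
\]
The right side is positive, because $t_{ij}-\bar t_i\le1-q_j/x$ and $(1-x)s>1$. Hence
\[
\Lambda\le x(1-x)s+x^2d'-a^2/x,\qquad\text{where }d'=x^{-2}\sum_{j\ne i}q_jd_j.
\]
We have $d'\le\eta$ by \eqref{eq:dj}, and $xd'\le\frac34\omega+2a$. By \eqref{eq:square} and the inequality $(A+A')^2/5\le A^2/2+A'^2/3$,
\[
-\sigma\le\tfrac15\big(\tfrac34\omega+2a\big)^2-\tfrac43a^2\le\tfrac9{32}\omega^2.
\]
Step 4 applies whenever $i$'s valuation is low. We conclude that
\[
\E\sigma\ge\tfrac3{40}\omega-\tfrac9{32}\omega^2(1-\omega)\ge\big(\tfrac3{40}-\tfrac9{128}\big)\omega\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
If $\kappa=0$, there is nothing to prove. Otherwise, replace $\kappa$ by $\min\{\kappa,1-e^{-2}\}$. Let $Y'$ be the right endpoint of $I(B)$. Since $\psi(\cdot,M)\le\gamma M$ and $t-\beta$ is nondecreasing, almost surely
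\[
\psi(t(Y'),M)+\int_Y^\infty\psi_t(t(z),M)\beta'(z)\,dz\le\gamma M.
\]
On the event that $B$ is an atom, Lemmas \ref{lem:single} and \ref{lem:pool} and \eqref{eq:flat} show that $M-V-\psi(t(Y'),M)$ has nonpositive expectation. On the complementary event, integrating Lemma \ref{lem:local} over $z$ bounds its expectation by the expectation of the integral above. Hence $\E[M-V]\le\gamma\E[M]$.
\end{proof}

The constant in Theorem \ref{thm} cannot be raised uniformly in $n$. The example is due to \citet{JL}, and we only adjust it for uniform tie-breaking.

\begin{proposition}[Jin and Lu]
The first-price auction has $\kappa=1$, and $\Eff\to1-1/e^2$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\bar b=1-4e^{-2}$, and define $\rho=\rho(b)$ on $[0,\bar b]$ by $1-b=\chi(\rho)$. For now, allow bids down to $-\delta<0$. Agent 1 has valuation $1$ and bids on $[0,\bar b]$ with distribution function $A=1/(4(1-\rho)^2)$. Each of the other $N=n-1$ agents bids on $[-\delta,\bar b]$ with distribution function $R^{1/N}$, where $R(b)=4e^{-2}/(1-b)$. Its valuation is $0$ when $b\le0$, and otherwise
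\[
\varphi(b)=b+(1-b)\frac{\rho}{1-\rho/N}\le1.
\]
Agent 1 is indifferent over $(-\delta,\bar b]$ and does no better elsewhere. Any other agent never wins with a negative bid. At $b\in(0,\bar b)$ its marginal utility has the sign of $v-\varphi(b)$, and $\varphi$ increases from $0$. So this is an equilibrium. As $n\to\infty$, its welfare loss satisfies
\[
\int_0^{\bar b}(1-\varphi)A\,dR\longrightarrow e^{-2}\int_0^{1/2}\frac{2\rho}{(1-\rho)^3}\,d\rho=e^{-2}.
\]
Add $\delta$ to all bids and valuations, and let $\delta\downarrow0$. Theorem \ref{thm} gives the matching lower bound.
\end{proof}

Theorem \ref{thm} orders all separable auctions with $\kappa\le1-1/e^2$ by their deterrence ratios. By \eqref{eq:lottery}, charging the average of the $k$ highest bids gives $\Eff=2/3$ for every $k\ge3$. Charging $wb_{(1)}+(1-w)b_{(k)}$, with $k\ge3$ and $0<w\le1-1/e^2$, gives $\Eff=w$.

We now return to the $k$-price auctions themselves. For $k\ge2$, the characterization of \citet{GZ} shows that their worst-case efficiency over all valuations is zero, so we compare perturbations. Let $\Eff^k_\varepsilon$ be the worst-case efficiency of the lottery that uses the $k$th price with probability $1-\varepsilon$, and a uniformly chosen one of the $n$ prices with probability $\varepsilon$.

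\begin{corollary}
For $0<\varepsilon\le1/2$ and $k\in\{3,\dots,n\}$,
\[
\Eff^k_\varepsilon=\frac{\varepsilon(k-1)}{n-\varepsilon(n-k)}.
\]
Moreover, for each $n$ and all sufficiently small $\varepsilon>0$,
\[
\Eff^3_\varepsilon<\Eff^4_\varepsilon<\dots<\Eff^n_\varepsilon<\Eff^1_\varepsilon<\Eff^2_\varepsilon.
\]
\end{corollary}

\begin{proof}
The displayed fraction is $W_{k-1}/W_k$. It is below $1/2$ and strictly increasing in $k$. All other ratios in \eqref{eq:lottery}, including those for $k=1,2$, are at least $2/3$. So Theorem \ref{thm} gives everything except the last inequality. For that, put $\alpha=w_1/W_2$.
\begin{enumerate}
\item $k=2$: We show that every lottery has $\Eff\ge\kappa-\alpha$, where $\kappa$ is its deterrence ratio. By Lemmas \ref{lem:single} and \ref{lem:pool}, atoms contribute at most zero to $\E[\kappa M-V]$. At other bids, use the draw and the first-order conditions from the proof of Lemma \ref{lem:local}, which do not require $\gamma\ge e^{-2}$. If $l$ is remote or some $q_j=1$, then $v_j\ge\kappa m$. Otherwise $v_j\ge\kappa\bar t_l$, so
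\[
\sum_jq_j(\kappa m-v_j)^+\le xs^+\le u\,\mathbf 1\{m>t\}.
\]
In relabeled bids $t\ge\beta/\alpha$. Hence $\E[\kappa M-V]\le\int\Pr(\alpha M>\beta)\,d\beta\le\alpha\E[M]$. As $\varepsilon\to0$, we have $\kappa\to1$ and $\alpha\to0$, so $\Eff^2_\varepsilon\to1$.

\item $k=1$: Let all agents but two have valuation and bid zero, and rescale bids so that the price is $\alpha b_{(1)}+(1-\alpha)b_{(2)}$. Against a rival bid distribution $F$, marginal utility is $(v-b)F'(b)-\alpha F(b)$. Let agent 1 have valuation $1$ and bid on $[0,1/2]$ with distribution function $(2b)^\alpha$. Let agent 2 bid on $[0,1/2]$ with distribution function $(2-2b)^{-\alpha}$, and have valuation twice its bid. On $(0,1/2)$, agent 1's marginal utility is zero and agent 2's has the sign of $v-2b$, so this is an equilibrium. Its welfare loss is positive and continuous in $\alpha$ at $\alpha=1$. Since $\alpha\to1$ as $\varepsilon\to0$, $\Eff^1_\varepsilon$ stays bounded away from $1$.\qedhere
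\end{enumerate}
\end{proof}

The second-price auction changes place because its bad equilibria rest on a single high bid that costs the winner nothing. Any weight on the first price makes the winner lower that bid. For $k\ge3$, the deterring bids come from several agents who compete with one another, and they survive the perturbation.

We close with an example with $n=5$ and $\varepsilon=1/5$.
\begin{center}
\begin{tabular}{l|ccccc}
$k$ & $3$ & $4$ & $5$ & $1$ & $2$\\ \hline
Pure equilibria, complete information & $2/23$ & $1/8$ & $4/25$ & $22/23$ & $22/23$\\
All equilibria, independent values & $2/23$ & $1/8$ & $4/25$ & $\ge0.864$ & $\ge0.911$
\end{tabular}
\end{center}
For $k=5$, suppose four agents with valuation $4$ bid $25$, and a fifth with valuation $25$ bids $0$. The expected price is $4$, and it would rise to at least $25$ if the fifth agent bid enough to win. This equilibrium has efficiency $4/25$. By Theorem \ref{thm}, no equilibrium under any independent distributions does worse.

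\end{document}
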